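# On the limits of analytical feedforward torque control of saturated synchronous machines: Quartic characteristics and closed forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eldeeb, Hackl, Horlbeck and Kullick obtained the optimal reference currents of synchronous machines with affine flux linkage from quartic equations, and left nonlinear flux linkages open. This paper determines how far exact formulas extend for Field Weakening (FW) and Maximum Current (MC). The flux map is any nondegenerate real-analytic gradient, the stator resistance is positive, and speed and voltage limit are variables. Formulas may contain radicals, exponentials, logarithms and integrals.

The FW current has such a closed form *if and only if*, at each torque, the squared magnitudes of current and flux lie on an algebraic curve of degree at most four. An analogous criterion holds for the MC torque. Three model classes are then classified for FW. A polynomial flux or current map whose Jacobian at the origin is positive definite and anisotropic is solvable only if it is affine. For a permanent-magnet machine with affine $d$-axis and no cross-coupling, every nonlinear $q$-axis law is unsolvable. With a linear $q$-axis and no cross-coupling, the solvable $d$-axis laws are exactly those described by a conic. They include a saturating reluctance machine, for which explicit quartics are given.

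## Notation

$\boldsymbol i=(i_d,i_q)^\top$, $\boldsymbol\psi=(\psi_d,\psi_q)^\top$, $\boldsymbol u$: stator current, flux linkage and voltage. $R$: stator resistance. $\omega$: electrical speed. $U$, $I$: voltage and current limit. $m$, $M$: torque and reference torque, divided by $\frac32n_{\rm p}$, where $n_{\rm p}$ is the pole pair number. $\boldsymbol J:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. $\jmath$: imaginary unit. $S_d$, $A_d$: symmetric and alternating group. Subscripts that name a variable, as in $Y_m$, denote partial derivatives.

## I. Introduction

Optimal reference currents must be recomputed whenever torque demand, speed or DC-link voltage change, so explicit formulas are valuable. For magnetically linear machines, such formulas were developed in [2], [3]. Eldeeb, Hackl, Horlbeck and Kullick [1] included stator resistance and cross-coupling inductance. They reduced FW, MC and Maximum Torque per Current, Voltage and Flux (MTPC, MTPV, MTPF) to quartics. Their Remark II.2 names nonlinear flux linkages as the remaining task.

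Later work treats saturation by online linearization [4], piecewise affine models [5] or dynamic tracking of the optimum [6]. An analytical MTPC law for a simplified saturation model is given in [7]. In [6], exact formulas for general saturated flux maps are described as "mathematically prohibitive". No proof of impossibility appears to be available, and no description of the exceptions.

The main contributions of this paper, all for analytic flux maps and $R>0$, are:

(i) A necessary and sufficient condition for the FW current, and one for the MC torque, to be a closed form in speed and voltage limit (Theorem IV.1).

(ii) A proof that the affine machines of [1] are the *only* FW-solvable polynomial machines that are positive definite and anisotropic at the origin. If they have a magnet, square roots alone do not suffice (Theorem IV.4).

(iii) A complete FW classification for two uncoupled models with one nonlinear axis (Theorem IV.6).

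(iv) Two nonlinear machines that are solved exactly with stator resistance (Section IV-D).

The negative results apply to every machine in the stated classes, not just to generic ones. They concern FW and MC only, but either suffices to rule out a closed-form theory of all five strategies.

Galois theory was used to exclude formulas for optimization problems by Bajaj [8]. Solvability by quadratures is treated in [9], and the Lambert function, which describes line sections of the exponential curve, in [10]. The proof of Lemma III.1 combines Liouville's device of varying an integration constant (see [11]) with two classical theorems, which are stated in Appendix A.

Section II formulates the problem, and Section III turns it into one about lines and plane curves. Section IV states the results. Their proofs are collected in Appendices A–E.

## II. Problem formulation

### A. Machine model

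At steady state, $\boldsymbol u=R\boldsymbol i+\omega\boldsymbol J\boldsymbol\psi(\boldsymbol i)$. Define

$$x:=\boldsymbol i^\top\boldsymbol i,\qquad y:=\boldsymbol\psi^\top\boldsymbol\psi,\qquad s:=\boldsymbol i^\top\boldsymbol\psi,\qquad m:=\boldsymbol i^\top\boldsymbol J\boldsymbol\psi .$$

Then

$$xy=s^2+m^2\qquad\text{and}\qquad\|\boldsymbol u\|^2=R^2x+2R\omega m+\omega^2y. \tag{1}$$

**Assumption II.1.** *The resistance $R$ is positive, and $\boldsymbol\psi=\nabla W$ for a real-analytic co-energy $W$ on a connected open set $\mathbb D\subset\mathbb R^2$. Neither $s$ nor $\mathrm dx\wedge\mathrm dm$ vanishes identically.*

This assumption is in force throughout. The condition on $s$ holds if the inductance matrix $\nabla^2W$ is positive definite somewhere, because $\boldsymbol i^\top\nabla s=s+\boldsymbol i^\top\nabla^2W\,\boldsymbol i$. The last condition says that the torque depends on the current angle.

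A *patch* is an open subset of $\mathbb D$ on which $s\ne0$ and $(x,m)$ are analytic coordinates ranging over a rectangle. Almost every point lies in a patch. On a patch, write $y=Y(x,m)$.

### B. Operation strategies

As in [1, (26), (27)], the reference currents solve

$$\text{FW:}\quad m=M,\ \ \|\boldsymbol u\|=U;\qquad\qquad\text{MC:}\quad x=I^2,\ \ \|\boldsymbol u\|=U. \tag{2}$$

### C. Closed forms

A function of $(U,\omega)$ is a *closed form* if, near some point, it lies in the last field of a tower

$$\mathbb C(U,\omega)=K_0\subset\dots\subset K_n,\qquad K_k=K_{k-1}(t_k),$$

of fields of meromorphic germs. Each $t_k$ must be of one of three types:

- a *radical*: a positive power of $t_k$ lies in $K_{k-1}$;
- an *integral*: both partial derivatives of $t_k$ lie in $K_{k-1}$;
- an *exponential of an integral*: both partial derivatives, divided by $t_k$, lie in $K_{k-1}$.

These are the Liouvillian functions. They include all finite expressions in radicals, exponentials, logarithms, trigonometric functions and their inverses, error functions and elliptic integrals with fixed parameters. Each $K_k$ is closed under differentiation.

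A machine is *FW-solvable* if it has a patch with the following property: for every $M$ in the torque interval of the patch, the FW equations have a closed-form solution $\boldsymbol i(U,\omega)$ with values in the patch, on some nonempty open set of positive $(U,\omega)$.

**Remark II.2** (Scope of the definition). The formula need only be local, so case distinctions are allowed. Its constants may depend arbitrarily on the machine and on $M$, so look-up tables over torque are allowed too. Both $U$ and $\omega$ are inputs, as in [1, (7)]. Formulas valid for only one value of $U$ are not considered. For piecewise analytic models, the results apply to each piece.

## III. Mathematical preliminaries: Characteristics and line sections

### A. The voltage limit as a line

A *torque arc* is an arc of a level set of $m$ on which $\nabla m\neq\boldsymbol 0$. Its image in the $(x,y)$-plane is an *FW characteristic*. The image of an arc of a current circle in the $(m,y)$-plane is an *MC characteristic*. The *degree* of a characteristic is the least degree of a nonzero polynomial vanishing on it, or $\infty$ if there is none.

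By (1), both problems in (2) take the following form on a patch:

$$\boxed{f(\xi)=p\,\xi+q.} \tag{3}$$

| strategy | $\xi$ | $f$ | $p$ | $q$ |
|---|---|---|---|---|
| FW | $x$ | $Y(\cdot,M)$ | $-R^2/\omega^2$ | $(U^2-2R\omega M)/\omega^2$ |
| MC | $m$ | $Y(I^2,\cdot)$ | $-2R/\omega$ | $(U^2-R^2I^2)/\omega^2$ |

Because $R>0$, slope and intercept vary independently. The field $\mathbb C(U,\omega)$ arises from $\mathbb C(p,q)$ by adjoining square roots. Hence closed forms in $(U,\omega)$ and in $(p,q)$ are the same.

### B. The current angle

Write $\boldsymbol i=\sqrt x\,(\cos\theta,\sin\theta)^\top$. Then

$$\boldsymbol\psi=\frac{s\,\boldsymbol i-m\boldsymbol J\boldsymbol i}{x}\qquad\text{and}\qquad\boldsymbol\psi^\top\mathrm d\boldsymbol i=\frac{s}{2x}\,\mathrm dx-m\,\mathrm d\theta. \tag{4}$$

This one-form equals $\mathrm dW$, so it is closed. In the coordinates $(x,m)$, that means

$$\theta_x=\frac{s_m}{2x}=\frac{xY_m-2m}{4xs}. \tag{5}$$

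### C. Line sections of an analytic curve

**Lemma III.1.** *Let $f$ be analytic, and let $\xi(p,q)$ be a local analytic solution of (3). The following are equivalent:*

(a) *$\xi$ is a closed form.*

(b) *The graph of $f$ has degree at most four.*

(c) *$\xi$ is expressible by radicals.*

*If the degree is three or four, square roots alone do not suffice.*

The proof is in Appendix A.

## IV. Solvable and unsolvable machines

### A. The exact criterion

Let $V:=m_{i_q}\partial_{i_d}-m_{i_d}\partial_{i_q}$ be differentiation along the torque arcs. Define the $15\times15$ Wronskian

$$\Delta:=\det\big[V^k(x^ay^b)\big]_{0\le k\le14,\ a+b\le4}.$$

**Theorem IV.1** (Quartic criterion).

(a) *The following are equivalent: the machine is FW-solvable; every FW characteristic has degree at most four; $\Delta\equiv0$ on $\mathbb D$.*

(b) *Fix $I$ and a patch that meets the circle $x=I^2$. The MC torque on this patch is a closed form if and only if the MC characteristic has degree at most four. This condition is also necessary for the MC current to be a closed form.*

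**Corollary IV.2** (Two tests).

(a) *Suppose that $\psi_q=0$ and $\nabla m\ne\boldsymbol 0$ on a segment of the $d$-axis in $\mathbb D$. If $\psi_d(i_d,0)$ is a transcendental function there, the machine is not FW-solvable.*

(b) *Take fifteen currents on an arc $\mathbb A\subset\mathbb D$ of the circle $x=I^2$, with values $m_l,y_l$. If*

$$\det\big[m_l^ay_l^b\big]_{1\le l\le15,\ a+b\le4}\neq0,$$

*then the MC equations have no closed-form solution with values in $\mathbb A$.*

Part (a) excludes magnetization curves such as the hyperbolic-tangent prototypes of [12], whatever the cross-saturation away from the axis. The condition in (b) survives small changes of the fifteen flux values. It therefore excludes *every* model that is analytic along $\mathbb A$ and reproduces these values accurately enough.

**Corollary IV.3** (Quadrics). *Suppose that $x,y,s,m$ satisfy a polynomial equation of degree at most two that is not a multiple of $xy-s^2-m^2$. Then all FW and MC characteristics have degree at most four.*

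### B. Polynomial flux and current maps

**Theorem IV.4.** *Suppose that $\boldsymbol\psi=\nabla W(\boldsymbol i)$ or $\boldsymbol i=\nabla W^*(\boldsymbol\psi)$, where $W$ or $W^*$, respectively, is a real polynomial whose Hessian at the origin has two distinct positive eigenvalues. Then*

$$\boxed{\text{the machine is FW-solvable}\iff\text{its flux map is affine}.}$$

*If it is affine and $\boldsymbol\psi(\boldsymbol 0)\neq\boldsymbol 0$, the FW characteristics in each patch have degree exactly four, except at isolated torque values. At all other torque values, square roots alone do not give the FW current.*

The origin need not belong to $\mathbb D$. Thus the theorem covers the power-law saturation model of [13] with integer exponents and unequal unsaturated inductances, which is polynomial in each quadrant.

**Remark IV.5** (Resistance and anisotropy are needed). Consider

$$\boldsymbol i=G(y)\boldsymbol\psi+b\,(-\psi_d,\psi_q)^\top,$$

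where $G$ is a nonconstant polynomial and $G(0)>b>0$. For $R=0$, the FW equations read $y=U^2/\omega^2$ and $2b\psi_d\psi_q=M$, and square roots solve them. For every $R>0$, Theorem IV.4 shows that this machine is not FW-solvable.

Next, the co-energy $W=\frac L2x+\psi_{\rm pm}i_d+\kappa(i_di_q^2+\frac23i_d^3)$ has an isotropic Hessian at the origin. Its torque is $m=\psi_{\rm pm}i_q+\kappa i_q^3$. The torque arcs are lines, on which $x$ and $y$ are polynomials of degree at most four. This nonlinear machine is therefore FW-solvable.

### C. Machines with one nonlinear axis

**Theorem IV.6.** *Let $\mathbb D$ be a product of intervals and let $L>0$.*

(a) *Let $\psi_d=\psi_{\rm pm}+Li_d$ and $\psi_q=g(i_q)$, with $\psi_{\rm pm}\ne0$ and $g$ analytic. The machine is FW-solvable if and only if $g$ is affine.*

(b) *Let $\psi_d=Li_d+\varphi(i_d)$ and $\psi_q=Li_q$, with $\varphi\not\equiv0$ analytic. The machine is FW-solvable if and only if*

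$$\boxed{(\rho,\sigma):=(\varphi^2,\ i_d\varphi)\ \text{ traces part of a line or a conic}.}$$

*In that case, the FW and MC currents are expressible by radicals jointly in $(M,U,\omega)$ and $(I,U,\omega)$, respectively.*

In case (b), $m=\varphi i_q$. For $m\neq0$, the current is recovered from

$$\rho=y-2Ls+L^2x,\qquad\sigma=s-Lx,\qquad\varphi=\pm\sqrt\rho,\qquad\boldsymbol i=(\sigma,m)^\top/\varphi. \tag{6}$$

### D. Two exactly solvable nonlinear machines

*1) A saturating reluctance machine.* In Theorem IV.6(b), define $\varphi$ by

$$i_d=\alpha\varphi+\beta\varphi^3,\qquad\alpha,\beta>0 .$$

The differential $d$-axis inductance is $L+1/(\alpha+3\beta\varphi^2)$. It falls from $L+1/\alpha$ towards $L$ as $|i_d|$ grows. The conic is $\sigma=\alpha\rho+\beta\rho^2$. Put

$$\gamma:=R^2+\omega^2L^2,\qquad H(\rho):=\gamma\rho(\alpha+\beta\rho)^2+\omega^2(\rho+2L\sigma).$$

For $m\neq0$, (1) and (6) give

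$$x=\rho(\alpha+\beta\rho)^2+\frac{m^2}\rho,\qquad\|\boldsymbol u\|^2=H(\rho)+\frac{\gamma m^2}\rho+2R\omega m. \tag{7}$$

Substitution and differentiation yield Table I.

| problem | quartic in $\rho$ |
|---|---|
| least current at torque $M$ (MTPC) | $\rho^2(\alpha+\beta\rho)(\alpha+3\beta\rho)=M^2$ |
| least voltage at torque $M$ (MTPV) | $\rho^2H'(\rho)=\gamma M^2$ |
| least flux at torque $M$ (MTPF) | the preceding row with $R=0$, $\omega=1$ |
| FW | $\rho H(\rho)+(2R\omega M-U^2)\rho+\gamma M^2=0$ |
| MC | $m^2+\sigma^2=I^2\rho$, where $2R\omega m=U^2-\gamma I^2-\omega^2(\rho+2L\sigma)$ |

Table I: *Exact equations for the saturating reluctance machine.*

For $M\neq0$, both functions in (7) are strictly convex in $\rho>0$ and tend to infinity at both ends. Each of the first three quartics therefore has exactly one positive root, which is the global minimizer. When the torque is feasible, the positive FW roots bound the interval allowed by the voltage limit. Clipping the MTPC root to this interval gives the least current that produces $M$ within that limit.

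Intersecting the MTPV curve with the voltage limit leads to the sextic $\gamma(U^2-H-\rho H')^2=4R^2\omega^2\rho^2H'$. No closed form is claimed for this intersection or for its MTPF analogue.

*2) A permanent-magnet machine solved by square roots.* For $a>b>0$ and $\psi_{\rm pm}>0$, let

$$\psi_d=a\,i_d+\sqrt{\psi_{\rm pm}^2+b^2i_d^2},\qquad\psi_q=(a+b)\,i_q .$$

This $d$-axis law is convex, so it is not proposed as a typical saturation curve. Here $\|\boldsymbol\psi-a\boldsymbol i\|^2=\psi_{\rm pm}^2+b^2x$, which gives $2as=y+(a^2-b^2)x-\psi_{\rm pm}^2$. Hence $(x,m,y)$ lies on the irreducible quadric

$$P:=4a^2(xy-m^2)-\big(y+(a^2-b^2)x-\psi_{\rm pm}^2\big)^2=0 .$$

With $L=a+b$ one has $\varphi>0$, so (6) recovers $\boldsymbol i$ smoothly from $(x,m,y)$. For $m\neq0$, the stationarity conditions of MTPC, MTPF and MTPV are therefore

$$P_y=0,\qquad P_x=0,\qquad\omega^2P_x=R^2P_y,$$

respectively. These are planes, as are the torque, current and voltage constraints. Each of the five references of [1, Table I] is thus an intersection of two planes with a quadric. For generic operating data, it needs only square roots. By Theorem IV.4, this fails for the machine's own linearization at zero current.

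## Appendix

### A. Proof of Lemma III.1

Two published results are used.

- *Separate algebraicity* [14, Ch. IX, §5]. A holomorphic function on a bidisc that is algebraic in each variable, for every fixed value of the other, is algebraic.
- *Uniform position* [15, Ch. III, §1]. The intersection points of an irreducible complex plane curve of degree $d$ with a generic line have monodromy group, and hence Galois group, $S_d$.

The implication (b) ⇒ (c) is the solution of the quartic, and (c) ⇒ (a) is trivial. Assume (a), with a tower starting at $K_0=\mathbb C(p,q)$. Differentiating (3) gives

$$(f'(\xi)-p)\,\xi_q=1\qquad\text{and}\qquad\xi_p=\xi\,\xi_q. \tag{8}$$

*1) A transcendental solution can be deformed.* Suppose that $\xi$ is transcendental over $K_0$. Let $k$ be minimal such that $\xi$ is algebraic over $K_k$. Put $K:=K_{k-1}$ and $t:=t_k$. Both $t$ and $\xi$ are transcendental over $K$, so $t$ is not a radical.

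The relations between $t$ and $\xi$ over $K$ are generated by an irreducible $\Phi\in K[T,X]$ that involves both variables. Hence $\Phi_T(t,\xi)$ and $\Phi_X(t,\xi)$ are nonzero. Move to a base point at which they and $t$ do not vanish and all functions involved are holomorphic.

For small $c\in\mathbb C$, set $t^{(c)}:=t+c$ if $t$ is an integral, and $t^{(c)}:=(1+c)t$ otherwise. The implicit function theorem defines $\xi^{(c)}$ by

$$\Phi(t^{(c)},\xi^{(c)})=0,\qquad\xi^{(0)}=\xi. \tag{9}$$

Near the base point, $\partial_c\xi^{(c)}\ne0$ and $\partial_q\xi^{(c)}\ne0$.

For $\nu\in\{p,q\}$, one has $\partial_\nu t=a_\nu$ or $\partial_\nu t=a_\nu t$ with $a_\nu\in K$. The function $t^{(c)}$ satisfies the same equation. Extend $\partial_\nu$ to a derivation $D_\nu$ of $K[T,X]$ by $D_\nu X=0$ and $D_\nu T=a_\nu$ or $a_\nu T$, respectively. With $\Psi:=D_p\Phi-XD_q\Phi$, differentiation of (9) gives

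$$\Phi_X(t^{(c)},\xi^{(c)})\,\big(\partial_p\xi^{(c)}-\xi^{(c)}\partial_q\xi^{(c)}\big)=-\Psi(t^{(c)},\xi^{(c)}).$$

At $c=0$, the left side vanishes by (8). Thus $\Phi$ divides $\Psi$, and so

$$\partial_p\xi^{(c)}=\xi^{(c)}\partial_q\xi^{(c)}\qquad\text{for all small }c. \tag{10}$$

*2) The deformation is algebraic.* Use $(p,X,c)$, with $X=\xi^{(c)}(p,q)$, as local coordinates. Put $\eta:=pX+q$. In these coordinates, (10) gives

$$\frac{\partial\eta}{\partial p}=X-\frac{\partial_p\xi^{(c)}}{\partial_q\xi^{(c)}}=0,\qquad\frac{\partial\eta}{\partial c}=-\frac{\partial_c\xi^{(c)}}{\partial_q\xi^{(c)}}\neq0 .$$

So $\eta$ depends only on $(X,c)$, and one can solve for $c=G(X,\eta)$. The zero set of $G$ is the graph of $f$.

For fixed $(p,q)$, equation (9) is a polynomial relation between $c$ and $X$ that involves $c$. Therefore $X\mapsto G(X,pX+q)$ is algebraic for every line near the base line. Choose two nearby slopes $p_1\neq p_2$. In the coordinates $(\eta-p_1X,\ \eta-p_2X)$, the function $G$ is separately algebraic, hence algebraic.

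Let $B(X,\eta,G)=0$ be its irreducible equation. As $G\not\equiv0$, the polynomial $B(X,\eta,0)$ is nonzero. It vanishes on the graph of $f$. Then $B(\xi,p\xi+q,0)=0$, which contradicts the transcendence of $\xi$.

Thus $\xi$ is algebraic over $\mathbb C(p,q)$. The algebraic functions $\xi$ and $p\xi+q=f(\xi)$ have zero Jacobian determinant, so they are algebraically dependent. The graph of $f$ therefore lies on an irreducible curve $A=0$ of some degree $d$.

*3) The degree is at most four.* By uniform position, $A(X,pX+q)$ has Galois group $S_d$ over $K_0$. Consider a step $K(t)/K$ of the tower. If $t$ is transcendental, the Galois group does not change.

Suppose instead that $t$ is algebraic of degree $r$. If it is an integral, then $t-\frac1r\operatorname{Tr}t$ is constant, so $t\in K$. If it is an exponential of an integral, then $t^r/\operatorname{Norm}t$ is constant, so $t$ is a radical. Every algebraic step is therefore cyclic. It replaces the Galois group by a normal subgroup with cyclic quotient.

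For $d\ge5$, the perfect group $A_d$ survives all steps. The polynomial then stays irreducible over $K_n$, which contradicts $\xi\in K_n$. Hence $d\le4$.

Finally, an element obtained by square roots has a 2-group as the Galois group of its minimal polynomial. Neither $S_3$ nor $S_4$ is a 2-group. ∎

### B. Proofs of Theorem IV.1 and its corollaries

*1) Field weakening.* If the machine is FW-solvable, then $x=\boldsymbol i^\top\boldsymbol i$ is a closed form. By Lemma III.1, the fifteen monomials $x^ay^b$ are linearly dependent along each torque arc of the patch. Thus $\Delta=0$ on the patch, and hence on $\mathbb D$.

Analytic functions of one variable with zero Wronskian are linearly dependent. So $\Delta\equiv0$ implies that every FW characteristic has degree at most four.

Now assume this degree bound and fix a patch. Let the largest degree $d$ occur at $M_0$. The monomials of degree less than $d$ are independent on that arc, and hence on all nearby arcs. For $M$ near $M_0$, there is therefore a relation

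$$P_M(x,Y(x,M))=0$$

of degree $d$, which is irreducible and unique up to a factor.

Its coefficients can be chosen analytic in $M$. Indeed, let $r$ be the number of monomials of degree at most $d$. Evaluate them at $r-1$ values of $x$ that give rank $r-1$ at $M_0$, and take the signed maximal minors. It follows that $Y_m=-\partial_MP_M/\partial_yP_M$ is rational in $(x,y)$ along each arc.

Choose a point on the arc and $\omega>0$ with $R^2+\omega^2Y_x\ne0$. There $\boldsymbol u\neq\boldsymbol 0$, because $\boldsymbol u^\top\boldsymbol\psi=Rs$. The FW equations thus have a local analytic solution with $U>0$. By Lemma III.1 and (1), its $x$, $y$ and $s$ are expressible by radicals. By (5), so are both partial derivatives of $\theta(U,\omega)$. Hence $e^{\jmath\theta}$ and $\boldsymbol i$ are closed forms. Shrinking the torque interval of the patch completes the proof of (a).

*2) Maximum current.* The statement on the torque is Lemma III.1. Suppose that the current is a closed form. One of its components is a nonconstant analytic function $g(\xi)$ of $\xi=m$. By (8), $\xi=\partial_p[g(\xi)]/\partial_q[g(\xi)]$. So the torque is a closed form too.

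*3) Corollary IV.2.* In (a), the segment is a torque arc with $M=0$. Its characteristic is $(i_d^2,\psi_d(i_d,0)^2)$, which has infinite degree.

In (b), no nonzero polynomial of degree at most four in $(m,y)$ vanishes on $\mathbb A$. By analyticity, none vanishes on a subarc. In particular, $m$ is nonconstant and $s\not\equiv0$ on $\mathbb A$, so all but isolated points of $\mathbb A$ lie in patches. A solution of the MC equations is nonconstant, and Theorem IV.1(b) applies.

*4) Corollary IV.3.* Use $s^2=xy-m^2$ to write the relation as $A+sB=0$. Here $A$ and $B$ are polynomials in $(x,m,y)$ of degree at most two and one, not both zero. Since $xy-m^2$ is not a square, $A^2-(xy-m^2)B^2$ is a nonzero polynomial of degree at most four.

This polynomial vanishes on $\mathbb D$, and so does one of its irreducible factors, $P_0$. As $m$ and $x$ are nonconstant, $P_0$ is divisible by no $m-M$ and no $x-I^2$. Its restrictions to these planes are the required relations. ∎

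### C. Computation of the degree of a characteristic

Suppose that the graph of $\boldsymbol\psi$ lies in an irreducible algebraic surface $\Lambda\subset\mathbb C^4$. Regard $x,y,s,m$ as polynomials on $\mathbb C^4$, and fix a patch. Let $C_M\subset\Lambda$ be the Zariski closure of the torque arc at level $M$. It is an irreducible curve.

Let $d_M$ be the degree of the FW characteristic, and let $n_M$ be the degree of the map $(x,y)$ from $C_M$ onto its image. At each *place* of $C_M$, that is, each point of its smooth projective model, take the larger of the pole orders of $x$ and $y$. Let $\Pi_M$ be the sum of these numbers. Counting poles and zeros of a generic affine combination of $x$ and $y$ gives

$$\Pi_M=n_M\,d_M. \tag{11}$$

Because $s^2=xy-M^2$, including the pole order of $s$ in the maximum changes nothing.

Rotations and reflections below are complex orthogonal matrices with determinant $1$ and $-1$.

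**Lemma A.1.** *There is an uncountable set $\mathcal M$ of torque values for which one of the following holds.*

(A) *There is a reflection $\boldsymbol S(m)$, analytic in $m$, such that $(\boldsymbol i,\boldsymbol\psi)\mapsto(\boldsymbol S(M)\boldsymbol i,-\boldsymbol S(M)\boldsymbol\psi)$ preserves $C_M$ for all $M\in\mathcal M$. If $\boldsymbol S$ is constant, this map preserves $\Lambda$.*

(B) *For all $M\in\mathcal M$, $n_M$ is at most the number of rotations $\boldsymbol T$ such that $(\boldsymbol i,\boldsymbol\psi)\mapsto(\boldsymbol T\boldsymbol i,\boldsymbol T\boldsymbol\psi)$ preserves $\Lambda$.*

*Proof.* The map $(x,m):\Lambda\to\mathbb C^2$ is generically finite. Over a small bidisc around a generic point of the patch, $\Lambda$ consists of finitely many disjoint analytic sheets. Let $\Lambda_0$ be the sheet that extends the patch.

Call a sheet *matching* if its function $y$ equals that of $\Lambda_0$ identically. The bidisc can be chosen so that $s\ne0$ on $\Lambda_0$ and the values of $y$ on nonmatching sheets differ everywhere from those on $\Lambda_0$. Then $n_M$ counts the matching sheets whose slice $m=M$ lies in $C_M$. Choose an uncountable $\mathcal M$ on which this collection of sheets is the same.

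Denote the quantities on one such sheet by primes. By (1), $s'=\varepsilon s$ with a constant sign $\varepsilon$. The form $\boldsymbol\psi^\top\mathrm d\boldsymbol i$ is closed on the patch, and hence on the connected smooth locus of $\Lambda$. So (5) holds on both sheets, and $\theta'-\varepsilon\theta$ depends only on $m$. By (4),

$$(\boldsymbol i',\boldsymbol\psi')=\begin{cases}(\boldsymbol T(m)\boldsymbol i,\ \boldsymbol T(m)\boldsymbol\psi),&\varepsilon=1,\\ (\boldsymbol S(m)\boldsymbol i,\ -\boldsymbol S(m)\boldsymbol\psi),&\varepsilon=-1,\end{cases}$$

with an analytic rotation $\boldsymbol T$ or reflection $\boldsymbol S$. For $M\in\mathcal M$, this linear map sends an arc of $C_M$ into $C_M$, so it preserves $C_M$. If it does not depend on $m$, it sends $\Lambda_0$ into $\Lambda$, so it preserves $\Lambda$.

If $\varepsilon=-1$ occurs, (A) holds. Otherwise, each $\boldsymbol T(M)$ has finite order, since an infinite orbit would make $x$ constant on $C_M$. There are only countably many rotations of finite order. So $\boldsymbol T$ is constant on an uncountable set, and therefore constant. Different sheets give different rotations, which proves (B). ∎

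### D. Proof of Theorem IV.4

Exchanging $\boldsymbol i$ and $\boldsymbol\psi$ exchanges $x$ and $y$ and reverses the sign of $m$. The degrees of the FW characteristics do not change. It therefore suffices to treat a polynomial $W$, of degree $N\geq2$. Its gradient graph is $\Lambda$, and $C_M$ is identified with a curve in the complex current plane.

Let $W_k$ and $m_k=-\partial_\theta W_k$ be the homogeneous parts of degree $k$. By anisotropy, $m_2$ is a nondegenerate quadratic form. The highest nonzero part $m_{\rm top}$ has mean zero on the unit circle, so it changes sign.

By Bertini's theorem on polynomials [16, §3.3], $m=F(h)$ for polynomials $F$ and $h$ such that $h-c$ is irreducible for all but finitely many $c$. After discarding finitely many $M$, each $C_M$ is a level curve of $h$. Its points at infinity are exactly the zero directions of $m_{\rm top}$.

*1) Symmetries.* In case (A) of Lemma A.1, $\boldsymbol S(M)$ permutes these finitely many directions, one of which is real. A reflection is determined up to sign by the image of a real direction. So $\boldsymbol S$ is constant, and $\boldsymbol\psi(\boldsymbol S\boldsymbol i)=-\boldsymbol S\boldsymbol\psi(\boldsymbol i)$. Then $\nabla^2W(\boldsymbol 0)$ is similar to its negative, although its trace is positive.

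Hence (B) holds. A rotation preserving $\Lambda$ commutes with $\nabla^2W(\boldsymbol 0)$, so it is plus or minus the identity. For $M\in\mathcal M$, it follows that $n_M\le2$, and that $n_M=1$ unless $W$ is even.

*2) Poles.* Let a zero direction of the highest part of $h$ have multiplicity $e$, and suppose that $x\neq0$ in that direction. The line at infinity meets $C_M$ there with multiplicity $e$. So $x$ has total pole order $2e$ over that direction. If the direction is real and $W_N\ne0$ on it, Euler's identity gives $\nabla W_N\neq\boldsymbol 0$. Then $y$ has total pole order $2(N-1)e$.

A real zero direction with $W_N\neq0$ always exists. If $W_N$ is rotation invariant, any real zero of $m_{\rm top}$ will do. Otherwise $m_{\rm top}=-\partial_\theta W_N$, and one takes a direction that maximizes $|W_N|$ on the unit circle. Thus

$$\Pi_M\ge2(N-1). \tag{12}$$

*3) The affine case.* If $N=2$, the torque arcs lie on conics and $x,y$ are quadratic, so all degrees are at most four. For $M\in\mathcal M$, the two directions of the hyperbola give $\Pi_M=4$. If $\boldsymbol\psi(\boldsymbol 0)\ne\boldsymbol 0$, then $n_M=1$, and so $d_M=4$.

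For such an $M$, the ten monomials of degree at most three have a nonzero determinant at ten suitable values of $x$. This determinant is analytic in $M$, so $d_M<4$ only at isolated values. The claim on square roots follows from Lemma III.1.

From now on, suppose that $N\ge3$ and that the machine is FW-solvable. Fix $M\in\mathcal M$. Put $z:=i_d+\jmath i_q$ and $\zeta:=i_d-\jmath i_q$, so that $x=z\zeta$.

*4) $W$ is not even.* By (11), $\Pi_M\le4$. By (12), $N=3$ and all poles lie over one simple direction. So $x$ has degree two on $C_M$.

The torque has degree three. If $\deg F>1$, then $h$ would be affine and $m_2$ degenerate. Hence $C_M=\{m=M\}$. On a circle $z\zeta=X\neq0$, the function $m-M$ is a Laurent polynomial in $z$. Its coefficients of $z^{2}$ and $z^{-2}$ come only from $m_2$ and are nonzero. It therefore has at least four nonzero roots, counted with multiplicity. So $x$ has degree at least four on $C_M$, a contradiction.

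*5) $W$ is even.* Now $\Pi_M\le8$, so $N=4$ and $\deg m\in\{2,4\}$. If $\deg F>1$, then $\deg F$ would be even, and $m_{\rm top}$ could not change sign. Again $C_M=\{m=M\}$.

The even form $m_{\rm top}$ has at least two real zero directions. The one found in step 2 contributes at least six to $\Pi_M$, and another contributes at least two. So both are simple, $W_4$ vanishes on the second, and *there are no other poles*.

In particular, $W_4$ is not rotation invariant, and $m_{\rm top}=m_4$. Its two remaining zero directions must satisfy $x=0$. Since $m_4$ is real, it is divisible by $z\zeta$. Hence $W_4$ contains neither $z^4$ nor $\zeta^4$, and

$$W=w(x)+f(x)z^2+\bar f(x)\zeta^2,\qquad f(x)=b+\kappa x,\qquad b\kappa\ne0 .$$

Here $w$ is a polynomial, and the bar conjugates coefficients. The equation $m=M$ becomes

$$f(x)=\tfrac{\jmath M}2\,z^{-2}+\bar f(x)\,x^2z^{-4}.$$

By the implicit function theorem, it has a branch with $z\to\infty$ and $x\to-b/\kappa\ne0$. On this branch,

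$$s=2xw'+2(xf'+f)z^2+2(x\bar f'+\bar f)\zeta^2\sim-2bz^2 .$$

So $y=(s^2+M^2)/x$ has a pole at a place where $x$ is finite. This is an additional pole, a contradiction. ∎

### E. Proof of Theorem IV.6

*1) Nonlinear $q$-axis.* If $g$ is affine, the degrees are at most four, as in Appendix D3. Suppose that the machine is FW-solvable and that $g$ is not affine. Put $t:=i_q$ and $\varphi:=g(t)-Lt$, and choose a patch with $\varphi\ne0$. On a torque arc,

$$i_d=\frac{\psi_{\rm pm}t-M}{\varphi},\qquad x=t^2\Big(1+\frac{\psi_{\rm pm}^2}{\varphi^2}\Big)-2M\frac{\psi_{\rm pm}t}{\varphi^2}+\frac{M^2}{\varphi^2}, \tag{13}$$

$$y-2Ls+L^2x=\varphi^2+\psi_{\rm pm}^2,\qquad s-Lx=\frac{t(\varphi^2+\psi_{\rm pm}^2)-\psi_{\rm pm}M}{\varphi}. \tag{14}$$

With $t$ and $\varphi$ treated as independent, these formulas define a rational map $(t,\varphi)\mapsto(x,y)$. By (1) and (14), it is generically finite. Pulling back the equation of one characteristic shows that $(t,\varphi(t))$ lies on an irreducible algebraic curve $\Gamma$, which is not a line. Thus Appendix C applies with $\Lambda\cong\mathbb C\times\Gamma$, and each $C_M$ is birational to $\Gamma$.

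In case (A) of Lemma A.1, the first component of $-\boldsymbol S(M)(\boldsymbol\psi+L\boldsymbol i)$ equals $\psi_{\rm pm}$ on $C_M$. This is a nontrivial affine relation between $i_d$ and $\varphi+2Lt$. Since $\Gamma$ is not a line, it can be solved as $i_d=\ell_M(t,\varphi)$ with $\ell_M$ affine. Then

$$\varphi\,\ell_M-\psi_{\rm pm}t+M=0\quad\text{on }\Gamma .$$

These nonzero polynomials have degree at most two, so they are proportional for all $M\in\mathcal M$. Setting $\varphi=0$ shows that they are not.

Hence (B) holds. A rotation preserving $\Lambda$ preserves the line traced by $\boldsymbol\psi-L\boldsymbol i=(\psi_{\rm pm},\varphi)^\top$. As $\psi_{\rm pm}\neq0$, it is the identity. So $\Pi_M\le4$ for $M\in\mathcal M$.

Choose $M\in\mathcal M$ so that no leading poles cancel among the three terms of $x$ in (13). This excludes finitely many values. Let $e\geq1$ be the degree of $\varphi$ on $\Gamma$. Its zeros contribute at least $2e$ to $\Pi_M$ by (13), and its poles contribute at least $2e$ by (14). Thus $e=1$, both contributions equal two, and there are no others.

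So $t$ is a rational function of $\varphi$. By the middle term of $x$, it has no finite pole. By the first term, it has at most a simple pole at infinity. Then $\Gamma$ is a line, a contradiction.

*2) Nonlinear $d$-axis: sufficiency.* By (6), the equation of the line or conic is a nonzero relation of degree at most two in $(x,s,y)$. So Corollary IV.3 applies. Restrict the polynomial $P_0$ of Appendix B4 to the lines (2). This gives equations of degree at most four, with coefficients rational in the operating data. They are nonzero for generic data, because these lines fill an open set. Their roots give $(x,m,y)$ by radicals, and (1) and (6) then give the current.

*3) Nonlinear $d$-axis: necessity.* On a torque arc with $M\neq0$,

$$x=\frac{\sigma^2+M^2}\rho,\qquad s=Lx+\sigma,\qquad y=L^2x+2L\sigma+\rho .$$

The rational map $(\rho,\sigma)\mapsto(x,y)$ is at most two-to-one, by (1) and (6). FW-solvability therefore places $(\rho,\sigma)$ on an irreducible algebraic curve $\Gamma$ of some degree $\delta$, other than the line $\rho=0$.

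By (6), $\Gamma$ defines an irreducible cylinder $Z$ in $(x,s,y)$-space, which is invariant under translations along $(1,L,L^2)$. Let $E_M\subset Z$ be the Zariski closure of the image of the torque arc. In the linear coordinates $(x,\rho,\sigma)$, it is the birational image of $\Gamma$ under

$$(\rho:\sigma:h)\mapsto(\sigma^2+M^2h^2:\rho^2:\rho\sigma:\rho h).$$

These quadratic forms have a common zero on $\Gamma$ only if $(0,\pm\jmath M)\in\Gamma$. Discard these finitely many $M$. Then $E_M$ has degree $2\delta$. By the observation after (11), the joint pole count of $x$ and $y$ on $E_M$ is $2\delta$.

The projection of $E_M$ to the $(x,y)$-plane is birational unless $E_M$ is invariant under $s\mapsto-s$. If it is birational for one $M$, then $2\delta\le4$.

Otherwise, infinitely many distinct curves $E_M$ are invariant under $s\mapsto-s$. They are Zariski dense in $Z$, so $Z$ is invariant too. Then $Z$ is also invariant under translations along $(1,-L,L^2)$. It is therefore a plane, and $\delta=1$. ∎
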